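# A SHORT PROOF OF THE CONVERGENCE RATES FOR DOUBLE FUNCTIONAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the almost sure rates of Chen and Müller (2012) for two-step principal component analysis of repeatedly observed curves. As in their theory, each curve is densely sampled without measurement error, while the visits may be dense or sparse. Conditioning on the design reduces all smoothing steps to one application of Bernstein's inequality. The one-dimensional eigenfunction rate then follows without a perturbation expansion. The estimators and rates are unchanged, but the printed hypotheses need repair, as we show by example. We make explicit the conditions used on bandwidths, balance of the design, smoothness of the score covariance and separation of eigenvalues.

**KEY WORDS:** Eigenfunction, estimated scores, functional data, linear smoother, longitudinal design, uniform convergence.

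## 1. INTRODUCTION

Many longitudinal studies record a whole curve at every visit. For such data, Chen and Müller (2012), henceforth CM, proposed double functional principal component analysis (FPCA). A first FPCA is carried out at each longitudinal time, and a second FPCA is applied to the resulting score processes. Their main result, Theorem 3 for dense visits and Theorem 4 for sparse visits, says that the second step attains the usual uniform rates although it uses estimated scores. In particular, its eigenfunctions converge at a one-dimensional rate.

CM derive this by combining bounds for the scores with the methods of Yao et al. (2005), Hall et al. (2006) and Li and Hsing (2010). (We rely on the account in their Section 4 and have not seen their online supplement.) The method of Li and Hsing bounds oscillations of weighted empirical processes, expands the local moments of each smoother, and inserts the result into the eigenfunction expansion of Hall and Hosseini-Nasab (2006). Zhang and Wang (2016) treat general weighting schemes, and Zhou et al. (2025) reach growing indices through perturbation series and double truncation. Holzmann and Wilk (2026) give a short bound for the uniform error of an eigenfunction by that of the covariance estimate. For sparse visits, this bound yields only the two-dimensional rate.

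Our proof instead describes each smoother by one number $N$, chosen so that no subject carries absolute weight above a multiple of $1/N$. This brings three simplifications. First, given the design, the random error is of order $(\log n/N)^{1/2}$ whatever the dependence within subjects, so no covariances between visits or measurements are computed. Second, $N$ is found by counting design points up to constant factors, so no local moment is expanded and boundaries need no separate analysis. Third, integrating out one argument of the sparse covariance smoother with bandwidth $\tilde b$ raises $N$ from $n\tilde b^2$ to $n\tilde b$. A residual inequality turns this directly into the eigenfunction rate. The quadratic remainder in Theorem 3.6 of Li and Hsing never arises, and neither does the restriction $\tilde b\gtrsim(\log n/n)^{1/3}$ with which they remove it.

The individual tools are known. Truncation with Bernstein's inequality on a grid is used by Härdle et al. (1988) and Li and Hsing (2010). Bounds on local polynomial weights are in Tsybakov (2009, Section 1.6), and Berger and Holzmann (2024) work with linear weights for functional data on a common grid. Noack et al. (2026) use cluster weights for pointwise inference. The residual inequality is the one-vector case of Davis and Kahan (1970). Passing to the supremum norm through the eigenequation follows Li and Hsing (2010) and Holzmann and Wilk (2026). Our contribution is the reduction of the whole two-step problem to these tools.

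Sections 2 and 3 recall the model and the estimators, and Section 4 states the results. Section 5 compares our hypotheses with the printed ones. Assumptions are collected in Appendix A and complete proofs in Appendix B.

## 2. MODEL FOR THE REPEATED FUNCTIONS

Let $X_1,X_2,\dots$ be i.i.d. random functions $X_i(t|s)$ on $[0,1]^2$, where $t$ is the argument of a curve and $s$ is longitudinal time. Write $\mu(t|s)=EX_i(t|s)$ and $G(t_1,t_2|s)=\operatorname{cov}\{X_i(t_1|s),X_i(t_2|s)\}$. Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be the eigenvalues of $G(\cdot,\cdot|s)$.

We fix indices $k$ and $p$ and suppress them. Let $\phi(\cdot|s)$ be the $k$th unit eigenfunction of $G(\cdot,\cdot|s)$, taken continuous in $s$. The score process and its covariance are
$$
\xi_i(s)=\int_0^1\{X_i(t|s)-\mu(t|s)\}\phi(t|s)\,dt,\qquad R(s_1,s_2)=E\,\xi_i(s_1)\xi_i(s_2).
$$
The target of the second step is the $p$th unit eigenfunction $\psi$ of $R$.

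## 3. ESTIMATING PROCEDURES

The data are $X_i(t_{ijl}|s_{ij})$ for $i\le n$, $j\le m_i$ and $l\le L_{ij}$. There are three designs.

**Scenario A (*Dense Regular Design*).** All subjects share equally spaced grids in $t$ and $s$, which contain the endpoints and have spacings $O(1/n)$.

**Scenario B (*Dense Random Design*).** The times are random, with $L_{ij}\ge cn$ and $m_i\ge cn$.

**Scenario C (*Sparse Random Design in $s$*).** The times are random, with $L_{ij}\ge cn$ and $1\le m_i\le M$.

Suppose subject $i$ supplies responses $Y_i(u)$ at the points $u$ of a finite set $\mathcal U_i\subset[0,1]^d$. The local linear fit at $x$, with bandwidths $\beta_1,\dots,\beta_d$, is the intercept $a_0$ in the minimizer of
$$
\sum_{i=1}^n\sum_{u\in\mathcal U_i}\Big\{Y_i(u)-a_0-\sum_{q=1}^d a_q(u_q-x_q)\Big\}^2K_x(u),\qquad K_x(u)=\prod_{q=1}^dK\Big(\frac{u_q-x_q}{\beta_q}\Big).\tag{1}
$$
Three such fits occur.

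- The *mean fit* uses responses $X_i(t_{ijl}|s_{ij})$ at $(t_{ijl},s_{ij})$, with bandwidths $(h_T,h_S)$.
- The *product fit* uses $X_i(t_{ijl}|s_{ij})X_i(t_{ijl'}|s_{ij})$ at $(t_{ijl},t_{ijl'},s_{ij})$, $l\ne l'$, with bandwidths $(b_T,b_T,b_S)$.
- The *score fit* uses $\hat\xi_{ij}\hat\xi_{ij'}$ at $(s_{ij},s_{ij'})$, $j\ne j'$, with bandwidths $(\tilde b,\tilde b)$.

In Scenarios B and C, $\hat\mu$ is the mean fit and $\hat G$ is the product fit minus $\hat\mu(t_1|s)\hat\mu(t_2|s)$. In Scenario A, they are the sample mean and covariance (with divisor $n$) on the grid, interpolated linearly in each coordinate. With $\hat\phi(\cdot|s)$ the $k$th unit eigenfunction of $\hat G(\cdot,\cdot|s)$, the estimated scores are
$$
\hat\xi_{ij}=\int_0^1\{X_i(t|s_{ij})-\hat\mu(t|s_{ij})\}\hat\phi(t|s_{ij})\,dt.\tag{2}
$$
The integral may be replaced by the trapezoidal rule on the ordered times $t_1<\dots<t_L$ of the curve,
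$$
Qg=\frac12\sum_{l=1}^L(t_{l+1}-t_{l-1})g(t_l),\qquad t_0=0,\quad t_{L+1}=1.\tag{3}
$$
Finally, $\hat R$ is the score fit and $\hat\psi$ is its $p$th unit eigenfunction. As usual, each estimated eigenfunction is signed to have nonnegative inner product with its target.

## 4. THEORETICAL PROPERTIES

For $d=1,2$, define
$$
r_d(h)=\begin{cases}(\log n/n)^{1/2}&\text{in Scenarios A and B},\\[2pt] h^2+\{\log n/(nh^d)\}^{1/2}&\text{in Scenario C}.\end{cases}
$$
The first result corresponds to Theorems 1 and 2 of CM.

**Theorem 1.** (*First Step*) *Assume (L) in Scenario A. In Scenarios B and C, assume (A.1)–(A.4) and the parts of (C.1)–(C.3) that do not involve $\tilde b$. Then, almost surely,*
$$
\|\hat\mu-\mu\|_\infty=O(r_1(h_S)),\qquad \|\hat G-G\|_\infty=O(r_1(b_S)).
$$

The main result gives all conclusions of Theorems 3 and 4 of CM, namely their displays (15)–(22).

**Theorem 2.** (*Second Step*) *In any of the three scenarios, assume the conditions of Theorem 1, together with (A.2), (B.1)–(B.4) and (C.1)–(C.3). Then, almost surely,*
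$$
\frac1n\sum_{i=1}^n\max_{j\le m_i}|\hat\xi_{ij}-\xi_i(s_{ij})|=O(r_1(b_S)),\tag{4}
$$
$$
\|\hat R-R\|_\infty=O(r_2(\tilde b)),\tag{5}
$$
$$
\|\hat\psi-\psi\|_2\le\|\hat\psi-\psi\|_\infty=O(r_1(\tilde b)).\tag{6}
$$
*The same holds when the scores are computed by (3), provided that in Scenario B the $m_i$ are bounded by a power of $n$.*

In Scenarios B and C, no smoothness of the sample paths is assumed, even when (3) is used. The kernel may be discontinuous.

## 5. DISCUSSION

The theorems of CM cannot be proved exactly as printed. We list the changes we make, without claiming that each added condition is the weakest possible.

*Lower bounds on bandwidths.* Conditions (A.5), (A.6) and (B.2) of CM require certain ratios to tend to infinity. This permits bandwidths such as $e^{-n}$, for which most windows are empty. The corresponding ratios in Li and Hsing (2010) tend to zero. With that reading the three conditions imply our (C.1), but CM's (A.6) then contradicts their requirement $b_T=O((\log n/n)^{1/4})$. We therefore keep only the consequence (C.1). Since the score fit smooths products, we attach $\gamma_R$ to a moment of order $2\gamma_R$, as Li and Hsing do. The choice $\gamma_R=\gamma_G$ needs no moments beyond those in CM.

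*Ordering of bandwidths.* CM assume $h_S=O(b_S)$ and $b_S=O(\tilde b)$. In (C.2) we ask that the rates $r_1$ be ordered in the same way. Under their convention this is automatic if the three bandwidths have the same order, or if $h_S\ge c(\log n/n)^{1/5}$.

Without such a condition, (4) is false. Take $X_i(t|s)=\sum_{a\ge1}2^{1-a}\zeta_{ia}\phi_a(t)$, with independent standard normal $\zeta_{ia}$ and the cosine basis, so that $\phi_1=1$. Use uniform times, $k=p=1$, $m_i=2$, $L_{ij}=n$, $h_T=h_S=n^{-1/2}$ and $b_T=b_S=\tilde b=n^{-1/4}$. All printed hypotheses of CM's Theorem 4 hold. Because $\mu=0$, the error of $\hat\mu$ enters $\hat G$ quadratically, and the proofs below still give $\|\hat\phi-1\|_\infty=O(r_1(b_S))=o(n^{-1/3})$. Hence
$$
\hat\xi_{i1}-\xi_i(s_{i1})=-\int\hat\mu(t|s_{i1})\,dt+o(n^{-1/3})(1+\|X_i\|_\infty).
$$
Given the design, the integral is centered normal. Its coefficients on $\zeta_{11},\dots,\zeta_{n1}$ sum to one, and $O(nh_S)$ of them are nonzero, so its variance is at least $cn^{-1/2}$. By Markov's inequality, with probability tending to one, at least half of these $n$ integrals exceed $n^{-1/3}$ in absolute value. This contradicts (4).

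*Balance.* Criterion (1) weights all observations equally. If one subject supplies almost all of them, $\hat\mu$ recovers that subject's surface instead of $\mu$. Condition (C.3) excludes this and ensures that there are enough pairs of visits.

*Identifiability and bias.* We state in (B.4) that $\psi$ belongs to a simple eigenvalue, since otherwise it is not determined up to sign. CM list (B.1) and (B.3) only for sparse visits. We use them for dense visits too, to control the bias of $\hat R$ and to determine $\phi$. To control the bias in the dense case, we also impose CM's upper bound for $b_T$ on every bandwidth.

Following Section 3 of CM, the theory concerns error-free measurements. We do not treat their corollaries on reconstructing individual surfaces or their remark on crossing eigenvalues.

## Appendix A: Assumptions and Notations

The letters $c,C$ denote positive constants that do not depend on $n$. In almost sure statements they may depend on the outcome. We write $a\asymp b$ if $ca\le b\le Ca$, identify kernels with their integral operators, and put $Z_i=1+\|X_i\|_\infty$. Processes are jointly measurable, with measurable suprema. The counts $m_i,L_{ij}$ are nonrandom and may depend on $n$.

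**(L)** $|X_i(t|s)-X_i(t'|s')|\le C(|t-t'|+|s-s'|)$ for a nonrandom $C$, and $E|X_i(0|0)|^6<\infty$.

This follows from CM's (L.1) and (L.2). It implies (A.4) below with $\gamma_\mu=\gamma_G=3$.

**(A.1)** For each $n$ the times $t_{ijl}$ and $s_{ij}$ are mutually independent, with densities $f_T$ and $f_S$ bounded away from zero and infinity, and $f_T$ is Lipschitz. The collection of all times is independent of $(X_i)$.

**(A.2)** $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

**(A.3)** $\mu$ and $G$ have bounded second-order partial derivatives.

**(A.4)** $EZ_1^{\gamma_\mu}<\infty$ and $EZ_1^{2\gamma_G}<\infty$, where $\gamma_\mu,\gamma_G>2$.

The next conditions concern the second step.

**(B.1)** $R$ has bounded second-order partial derivatives.

**(B.2)** $E\|\xi_1\|_\infty^{2\gamma_R}<\infty$, where $\gamma_R>2$. As $\|\xi_i\|_\infty\le CZ_i$, one may always take $\gamma_R=\gamma_G$.

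**(B.3)** $\inf_s\min_{j\le k}\{\lambda_j(s)-\lambda_{j+1}(s)\}>0$.

**(B.4)** The $p$th eigenvalue of $R$ is positive and simple.

The last conditions concern bandwidths and counts.

**(C.1)** Each bandwidth $h$ satisfies $h\to0$ and $nh/\log n\to\infty$. In Scenario C, also
$$
h_S\ge c(\log n/n)^{1-2/\gamma_\mu},\qquad b_S\ge c(\log n/n)^{1-2/\gamma_G},\qquad \tilde b^2\ge c(\log n/n)^{1-2/\gamma_R}.
$$

**(C.2)** In Scenarios A and B, each bandwidth is $O((\log n/n)^{1/4})$. In Scenario C, $h_T=O(h_S)$, $b_T=O(b_S)$, $b_S=O(\tilde b)$, $r_1(h_S)=O(r_1(b_S))$ and $r_1(b_S)=O(r_1(\tilde b))$.

**(C.3)** $\max L_{ij}\le C\min L_{ij}$, $\max m_i\le C\min m_i$, and at least $cn$ subjects have $m_i\ge2$.

## Appendix B: Proofs

We use three classical inequalities. Let $S$ be a sum of independent centered variables, and let $y>0$.

- *Bernstein:* if the terms are bounded by $b$, then $P\{|S|>(2y\operatorname{var}S)^{1/2}+by\}\le2e^{-y}$.
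- *Hoeffding:* if the $l$th term lies in an interval of length $2b_l$, then $P\{|S|>(2y\sum b_l^2)^{1/2}\}\le2e^{-y}$.
- *Weyl:* the $j$th min–max eigenvalues of two compact self-adjoint operators differ by at most the norm of their difference.

### Weighted sums

Consider signed measures $w_i^x$, for $i\le n$ and $x\in[0,1]^d$, that are measurable in $x$ and supported on finite sets not depending on $x$. Write $\|w_i^x\|$ for the total variation norm and
$$
w^x(Y)=\sum_{i=1}^n\int Y_i\,dw_i^x .
$$
We call $w$ a *weight system of size $N$*, where $1\le N\le n$, if the following hold.

**(W.1)** $\sum_i\|w_i^x\|\le C$ and $\max_i\|w_i^x\|\le C/N$ for all $x$.

**(W.2)** There is a partition of $[0,1]$ into at most $Cn^C$ sets such that $\sum_i\|w_i^x-w_i^{x'}\|\le Cn^{-2}$ whenever, for every $q$, $x_q$ and $x_q'$ lie in the same set.

The absolute values $|w_i^x|$ then also form a weight system of size $N$.

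**Lemma 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. random functions with mean $F$ and $E\|Y_1\|_\infty^\gamma<\infty$, where $\gamma>2$. For each large $n$, let $w$ be a nonrandom weight system of size $N=N(n)$. Put $\varepsilon=(\log n/N)^{1/2}$ and $\tau_\gamma=(n/\log n)^{1/\gamma}$. Then*
$$
\sup_x|w^x(Y-F)|=O(\varepsilon+\tau_\gamma\varepsilon^2)\quad a.s.
$$
*If $N/n\ge c(\log n/n)^{1-2/\gamma}$, then $\tau_\gamma\varepsilon=O(1)$ and the bound is $O(\varepsilon)$.*

*Proof.* Put $U_i=\|Y_i-F\|_\infty$ and $\tau=\tau_\gamma$. By the strong law, $\sum_{i\le n}U_i^\gamma=O(n)$. By (W.2), restricting $x$ to polynomially many points changes the supremum by at most $Cn^{-2}\max_iU_i=O(1/n)$.

Split the $i$th summand according to whether $U_i>\tau$. The parts with $U_i>\tau$ contribute, for all $x$, at most
$$
\frac CN\,\tau^{1-\gamma}\sum_{i\le n}U_i^\gamma=O\Big(\frac{\tau\log n}N\Big)=O(\tau\varepsilon^2),
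$$
and the same bound holds for their expectation. The remaining parts are independent and bounded by $C\tau/N$. Their total variance is at most $EU_1^2\sum_i\|w_i^x\|^2\le C/N$. By Bernstein's inequality with $y=\alpha\log n$, their sum is within $C_\alpha(\varepsilon+\tau\varepsilon^2)$ of its mean, except with probability $2n^{-\alpha}$. The two means add to zero. For large $\alpha$, a union bound and the Borel–Cantelli lemma finish the proof. ∎

### Local linear weights

For a fit (1), let $\nu_i$ be the counting measure of $\mathcal U_i$ divided by the total number of points of all subjects. Put $\nu=\sum_i\nu_i$ and $v=\beta_1\cdots\beta_d$. An *$\eta$-box* is a product of intervals in $[0,1]$ with lengths $\eta\beta_1,\dots,\eta\beta_d$.

**Lemma 2.** *Assume (A.2) and $1/n\le\beta_q\le1/2$. There is $\eta\in(0,1]$, depending only on $K$ and $d$, with the following property. If*
$$
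\nu(B)\asymp v\quad\text{and}\quad\max_i\nu_i(B)\le Cv/N\qquad\text{for all $\eta$-boxes }B,\tag{7}
$$
*then the fit is unique and equals $w^x(Y)$ for a weight system of size $N$ that depends only on the design. The measure $w_i^x$ is supported on the points of $\mathcal U_i$ in the window $\prod_q[x_q-\beta_q,x_q+\beta_q]$. If $F$ has bounded second-order derivatives, then*
$$
\sup_x|w^x(F)-F(x)|\le C\sum_q\beta_q^2.\tag{8}
$$

*Proof.* Put
$$
z_x(u)=\Big(1,\frac{u_1-x_1}{\beta_1},\dots,\frac{u_d-x_d}{\beta_d}\Big)^{\!\top},\qquad \Sigma_x=\frac1v\int z_xz_x^\top K_x\,d\nu .
$$
The kernel has only countably many discontinuities, so it is positive at a continuity point in $(0,1)$. Hence $K\ge c$ on $I\cup(-I)$ for some closed interval $I\subset(0,1)$ of positive length. Given $x$, choose signs so that $y\mapsto(x_q+\beta_qy_q)_q$ maps the cube $\Omega=\prod_q(\pm I)$ into $[0,1]^d$.

For a unit vector $a$, the function $y\mapsto|a^\top(1,y)|$ is 1-Lipschitz. By equivalence of norms, its maximum on $\Omega$ is at least $c$. It is therefore at least $c/2$ on a subcube of some fixed side $\eta$. The image of this subcube is an $\eta$-box, so (7) gives $a^\top\Sigma_xa\ge c'$. Thus $\|\Sigma_x^{-1}\|\le C$.

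With $e=(1,0,\dots,0)^\top$, the normal equations give
$$
dw_i^x=g_x\,d\nu_i,\qquad g_x=v^{-1}e^\top\Sigma_x^{-1}z_xK_x .
$$
Here $|g_x|\le C/v$, and $g_x$ vanishes outside the window. The window is covered by boundedly many $\eta$-boxes, so (7) yields (W.1). Since $\int z_xg_x\,d\nu=e$, affine functions are reproduced exactly, and Taylor's formula gives (8).

For (W.2), let $V(y)$ be the variation of $K$ on $(-\infty,y]$. The function
$$
H(y)=y-\sum_q\int V\Big(\frac{u_q-y}{\beta_q}\Big)d\nu(u)
$$
is increasing on $[0,1]$ and bounded by a constant. If $|H(x_q)-H(x'_q)|\le\rho$ for all $q$, then $|x_q-x_q'|\le\rho$ and $\int|K_x-K_{x'}|\,d\nu\le C\rho$. Use the crude bounds $v^{-1}\le n^d$, $|z_x|\le Cn$ and $|z_x-z_{x'}|\le Cn\rho$ to get
$$
\|\Sigma_x^{-1}-\Sigma_{x'}^{-1}\|\le C\|\Sigma_x-\Sigma_{x'}\|\le Cn^{d+2}\rho,\qquad\int|g_x-g_{x'}|\,d\nu\le Cn^{2d+3}\rho .
$$
With $\rho=n^{-2d-5}$, the level sets of $\lfloor H/\rho\rfloor$ form the required partition. ∎

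Put $N_d(h)=n$ in Scenarios A and B, and $N_d(h)=nh^d$ in Scenario C.

**Lemma 3.** *Assume (C.1), (C.3) and, for random times, (A.1). Almost surely, for all large $n$, (7) holds for each fit used in the scenario. One may take $N=N_1(h_S)$ for the mean fit, $N=N_1(b_S)$ for the product fit, and $N=N_2(\tilde b)$ for the score fit.*

*Proof.* Cut the $q$th axis into equal cells of length between $\eta\beta_q/4$ and $\eta\beta_q/2$. Every $\eta$-box contains a product of cells and is covered by boundedly many. It thus suffices to check these polynomially many products.

Consider a sum of independent, nonnegative, uniformly bounded variables whose mean divided by $\log n$ tends to infinity. By Bernstein's inequality, it is within a factor two of its mean, except with probability $O(n^{-\alpha})$ for every $\alpha$. All random counts to which we apply this are of that kind, by (C.1).

*Visits.* In Scenario B, eventually every subject has $\asymp m_i\beta$ visits in every $s$-cell for bandwidth $\beta$. It then has $\asymp(m_i\tilde b)^2$ pairs of distinct visits in every product of two cells. In Scenario A this holds deterministically. In Scenario C, the whole sample eventually has $\asymp n\beta$ visits in every cell and $\asymp n\tilde b^2$ pairs in every product. A single subject contributes at most $M$ visits and $M^2$ pairs.

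Dividing by the total number of pairs proves (7) for the score fit. Dividing by the total number of curves shows that an $s$-cell holds a fraction $\asymp\beta$ of all curves, to which one subject contributes at most $C\beta/N_1(\beta)$.

*Points on a curve.* Except with probability $O(n^{-\alpha})$, a given curve has a fraction $\asymp h_T$ of its points in every $t$-cell of the mean fit. Likewise it has a fraction $\asymp b_T^2$ of its pairs in every product of $t$-cells of the product fit. By Markov's inequality and the Borel–Cantelli lemma, the proportion of curves for which this fails is eventually below $n^{-5}$. By (C.3), these curves have $\nu$-mass $O(n^{-5})=o(v/N)$ and may be ignored. Multiplying the fractions in $s$ and in $t$ proves (7) for the other two fits. ∎

### Eigenfunctions

An eigenfunction of a kernel $\Gamma$ with eigenvalue $\lambda>0$ is taken in the version for which $\phi=\Gamma\phi/\lambda$ everywhere. In particular, $\|\phi\|_\infty\le\|\Gamma\|_\infty/\lambda$ for a unit eigenfunction.

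**Lemma 4.** *Let $\Gamma$ be a bounded covariance kernel on $[0,1]^2$. Suppose its $k$th eigenvalue $\lambda$ is simple and at distance at least $\delta>0$ from zero and from the other eigenvalues. Let $\hat\Gamma=\Gamma+\Delta$ be symmetric, with $\|\Delta\|_\infty\le\delta/3$. Then the $k$th unit eigenfunctions, signed so that $\theta=\langle\hat\phi,\phi\rangle\ge0$, satisfy*
$$
\|\hat\phi-\phi\|_\infty\le C\|\Delta\phi\|_\infty,
$$
*where $C$ depends only on $\delta$ and an upper bound for $\|\Gamma\|_\infty$.*

*Proof.* By Weyl's inequality, the $k$th eigenvalue $\hat\lambda$ of $\hat\Gamma$ is within $\delta/3$ of $\lambda$. The rest of the spectrum of $\hat\Gamma$ is at distance at least $2\delta/3$ from $\lambda$. Decomposing $\Delta\phi=(\hat\Gamma-\lambda)\phi$ along $\hat\phi$ and its orthogonal complement gives
$$
\|\Delta\phi\|_2^2\ge\theta^2(\hat\lambda-\lambda)^2+(1-\theta^2)(2\delta/3)^2 .
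$$
Hence $|\hat\lambda-\lambda|\le\|\Delta\phi\|_2$ and $\|\hat\phi-\phi\|_2^2\le2(1-\theta^2)\le C\|\Delta\phi\|_2^2$. Now take supremum norms in the identity
$$
\hat\lambda(\hat\phi-\phi)=\hat\Gamma(\hat\phi-\phi)+\Delta\phi+(\lambda-\hat\lambda)\phi,
$$
using $\|\hat\Gamma f\|_\infty\le\|\hat\Gamma\|_\infty\|f\|_2$ and $\hat\lambda\ge2\delta/3$. ∎

### Proof of Theorem 1

In Scenarios B and C, fix a realization of the design for which the conclusion of Lemma 3 holds. By independence, the $X_i$ remain i.i.d., and the weights of Lemma 2 are now nonrandom. Apply Lemma 1 to $Y_i=X_i(t|s)$ with $\gamma=\gamma_\mu$, and to $Y_i=X_i(t_1|s)X_i(t_2|s)$ with $\gamma=\gamma_G$. By (C.1), the bound is $O(\varepsilon)$ in both cases.

Adding the bias (8) and using (C.2), the mean fit has error $O(r_1(h_S))$ and the product fit has error $O(r_1(b_S))$. Subtracting the product of the means gives the claim for $\hat G$, since $r_1(h_S)=O(r_1(b_S))$.

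In Scenario A, apply Lemma 1 to the same $Y_i$, with $w_i^x$ the mass $1/n$ at the point $\lfloor nx\rfloor/n$. This is a weight system of size $n$. Each $Y_i$ is Lipschitz with constant $CZ_i$, so rounding $x$ changes the sample average and its mean by $O(1/n)$. The sample mean and covariance of the complete surfaces therefore have uniform error $O((\log n/n)^{1/2})$. Interpolation does not increase the supremum norm, and it changes the Lipschitz functions $\mu$ and $G$ by $O(1/n)$. ∎

### Proof of Theorem 2

*Scores.* Put $a_n=r_1(b_S)$, which tends to zero. By Theorem 1 and (B.3), Lemma 4 eventually applies to $G(\cdot,\cdot|s)$ for all $s$, with a common constant. Thus $\|\hat\phi-\phi\|_\infty=O(a_n)$, and
$$
\|(X_i-\hat\mu)\hat\phi-(X_i-\mu)\phi\|_\infty\le Ca_nZ_i\qquad(i\le n).\tag{9}
$$
Integration gives
$$
\max_j|\hat\xi_{ij}-\xi_i(s_{ij})|\le Ca_nZ_i\qquad(i\le n),\tag{10}
$$
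and (4) follows from the strong law. The rest of the proof uses the estimated scores only through (10).

*A bound for any weights.* Keep the design fixed. Put $Y_i(s,s')=\xi_i(s)\xi_i(s')$, which has mean $R$, and $\hat Y_i(s_{ij},s_{ij'})=\hat\xi_{ij}\hat\xi_{ij'}$. By (10), $|\hat Y_i-Y_i|\le Ca_nZ_i^2$ at the observed pairs. For a nonrandom weight system of size $N$ supported on these pairs,
$$
|w^x(\hat Y-R)|\le|w^x(Y-R)|+Ca_n\sum_i\|w_i^x\|Z_i^2 .
$$
Apply Lemma 1 to the first term. Apply it also to the last sum, with weights $|w_i^x|$ and the constant functions $Z_i^2$. If $\tau_{\gamma_R}\varepsilon=O(1)$, this gives
$$
\sup_x|w^x(\hat Y-R)|=O(\varepsilon+a_n+a_n\tau_{\gamma_G}\varepsilon^2).
$$

We use this for $\varepsilon=\varepsilon_d=\{\log n/N_d(\tilde b)\}^{1/2}$, $d=1,2$. By (C.1), $\varepsilon_1\le\varepsilon_2\to0$ and $\tau_{\gamma_R}\varepsilon_2=O(1)$. By (C.1) and (C.2), $\tau_{\gamma_G}\varepsilon_1=O(1)$ and $a_n=O(\tilde b^2+\varepsilon_1)$. Since $\tilde b^2\varepsilon_2\le\varepsilon_1$, we have $a_n\varepsilon_d=O(\varepsilon_1)$, so the last term above is $O(\varepsilon_d)$. Therefore
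$$
\sup_x|w^x(\hat Y-R)|=O(r_d(\tilde b))\qquad\text{if $w$ has size }N_d(\tilde b).\tag{11}
$$

*Covariance.* By Lemmas 2 and 3, $\hat R(x)=w^x(\hat Y)$ for a system $w$ of size $N_2(\tilde b)$. So (8) and (11) give (5).

*Eigenfunction.* Integrate these weights against the bounded function $\psi$:
$$
\bar w_i^s=\int_0^1\psi(y)\,w_i^{(s,y)}\,dy,\qquad\text{so that}\quad(\hat R\psi)(s)=\bar w^s(\hat Y).
$$
The system $\bar w$ inherits (W.1) and (W.2) from $w$. In Scenario C its size is larger. Indeed, $w_i^{(s,y)}$ vanishes unless $y$ is within $\tilde b$ of one of the at most $M$ visits of subject $i$, so
$$
\|\bar w_i^s\|\le\|\psi\|_\infty\cdot2M\tilde b\cdot\frac C{n\tilde b^2}\le\frac{C'}{n\tilde b}.
$$
Thus $\bar w$ has size $N_1(\tilde b)$ in every scenario. Integrating (8) gives $|\bar w^s(R)-(R\psi)(s)|\le C\tilde b^2$, and then (11) yields
$$
\|(\hat R-R)\psi\|_\infty=O(r_1(\tilde b)).
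$$
The kernel $\hat R$ is symmetric, and $\|\hat R-R\|_\infty\to0$ by (5). So (B.4) and Lemma 4 give (6). This proves the theorem for the scores (2).

*Trapezoidal scores.* The rule (3) has nonnegative weights with sum at most one. Put $g=(X_i-\mu)\phi(\cdot|s_{ij})$, so that $\|g\|_\infty\le CZ_i$. By (9), the bound (10) persists if, eventually and for all curves,
$$
\Big|Qg-\int g\Big|\le CZ_i(\log n/n)^{1/2}.\tag{12}
$$
In Scenario A, $G$ is Lipschitz, hence so is $\phi(\cdot|s)$, uniformly in $s$. Then $g$ is Lipschitz with constant $CZ_i$, and (12) follows.

In Scenarios B and C, condition on $X_i$ and $s_{ij}$, and let the nodes be random. Put $J_l=(t_{l-1},t_{l+1})$ and $D^2=\sum_{l=0}^L(t_{l+1}-t_l)^2\le1$. The value $Qg$ is the average of the two sums $\sum|J_l|g(t_l)$, over odd $l$ and over even $l$.

Take one parity and condition on the nodes of the other. The remaining $t_l$ are independent, and by (A.1) they have densities
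$$
f_T\Big/\int_{J_l}f_T=|J_l|^{-1}\{1+O(|J_l|)\}\quad\text{on }J_l .
$$
These $J_l$ are disjoint, cover $[0,1]$ up to a set of length at most $2D$, and satisfy $\sum|J_l|^2\le2D^2$. The conditional mean of the sum is therefore within $C\|g\|_\infty D$ of $\int g$. By Hoeffding's inequality, the sum is within $C_\alpha\|g\|_\infty D(\log n)^{1/2}$ of that mean, except with probability $2n^{-\alpha}$.

Since $f_T\ge c$, the spacings are at most a constant times those of a uniform sample. The latter are distributed as $E_l/\sum_{l'}E_{l'}$, for $L+1$ independent standard exponentials $E_l$. The centered versions of $\sum E_l$ and $\sum E_l^2$ have $2\alpha$th moments $O(L^\alpha)$ for every positive integer $\alpha$. By Markov's inequality, $D^2\le C/L$ except with probability $O(L^{-\alpha})$. As $L\ge cn$ and there are polynomially many curves, a union bound and the Borel–Cantelli lemma give (12). ∎

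## REFERENCES

- Berger, M. and Holzmann, H. (2024), "Optimal rates for estimating the covariance kernel from synchronously sampled functional data," arXiv:2407.13641.
- Chen, K. and Müller, H.-G. (2012), "Modeling repeated functional observations," *Journal of the American Statistical Association*, 107, 1599–1609. (Numbering and quoted hypotheses follow the authors' manuscript.)
- Davis, C. and Kahan, W. M. (1970), "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.
- Hall, P. and Hosseini-Nasab, M. (2006), "On properties of functional principal components analysis," *Journal of the Royal Statistical Society: Series B*, 68, 109–126.
- Hall, P., Müller, H.-G., and Wang, J.-L. (2006), "Properties of principal component methods for functional and longitudinal data analysis," *Annals of Statistics*, 34, 1493–1517.
- Härdle, W., Janssen, P., and Serfling, R. (1988), "Strong uniform consistency rates for estimators of conditional functionals," *Annals of Statistics*, 16, 1428–1449.
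- Holzmann, H. and Wilk, K. (2026), "Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components," arXiv:2607.01931.
- Li, Y. and Hsing, T. (2010), "Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data," *Annals of Statistics*, 38, 3321–3351.
- Noack, C., Olma, T., and Rothe, C. (2026), "Inference in regression discontinuity designs with clustered data," arXiv:2603.18870.
- Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
- Yao, F., Müller, H.-G., and Wang, J.-L. (2005), "Functional data analysis for sparse longitudinal data," *Journal of the American Statistical Association*, 100, 577–590.
- Zhang, X. and Wang, J.-L. (2016), "From sparse to dense functional data and beyond," *Annals of Statistics*, 44, 2281–2321.
- Zhou, H., Wei, D., and Yao, F. (2025), "Theory of functional principal component analysis for discretely observed data," arXiv:2209.08768.
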